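# A Short Proof of Computational Hardness from the Symmetry Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dobzinski and Vondrák showed that if a fixed, totally symmetric instance of nonnegative (optionally monotone) submodular maximization has symmetry gap $\gamma$, then for every constant $\epsilon>0$, its succinctly represented refinements have no polynomial-time $(\gamma+\epsilon)$-approximation unless $NP=RP$. We give a short, self-contained proof of this theorem. It keeps their strategy of hiding a satisfying assignment in the objective function, but it treats all symmetry groups at once and imports neither a smoothing lemma nor a list-decoding theorem. The tools are Taylor's theorem, Bessel's inequality and Gaussian elimination. The proof also shows that total symmetry can be weakened to invariance under the group.

**Keywords:** Submodular maximization, symmetry gap, hardness of approximation

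## 1. INTRODUCTION

This paper concerns problems of the form $\max\{f(S):S\in\mathcal F\}$, where $\mathcal F$ is a family of sets and $f$ is nonnegative and submodular. *Submodular* means that the marginal value $f(S\cup\{e\})-f(S)$ of an element $e\notin S$ cannot increase as $S$ grows. If all marginal values are nonnegative, $f$ is *monotone*.

Lower bounds for these problems depend on how $f$ is presented. For a *value oracle*, Vondrák [15] gave a general recipe. One takes a small symmetric instance and computes its *symmetry gap*, the factor lost by restricting to symmetric fractional solutions. Beating this factor on larger versions of the instance, called *refinements*, takes exponentially many queries. A *succinct representation* gives the algorithm more: it receives a polynomial-size description from which $f$ can be evaluated in polynomial time. Dobzinski and Vondrák [1] proved that the same threshold applies in this model. Our purpose is to simplify their proof.

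**Theorem (informal).** *Fix an instance of nonnegative submodular maximization that is invariant under a group of permutations and has symmetry gap $\gamma$, and fix $\epsilon>0$. Unless $NP=RP$, its succinctly represented refinements have no polynomial-time $(\gamma+\epsilon)$-approximation.*

The formal statement is Theorem 3.4. It contains the main result of [1] (Theorem 4.4 there).

### Applications of the Main Theorem

The following consequences are due to [1].

**Corollary.** *Fix $\epsilon>0$ and $k\ge2$. Unless $NP=RP$, for succinctly represented nonnegative submodular functions no polynomial-time algorithm achieves*

1. *a factor of $\frac12+\epsilon$ for unconstrained maximization, even if every set has the same value as its complement;*
2. *a factor of $1-(1-1/k)^k+\epsilon$ for maximizing a monotone function over sets containing at most a $1/k$ fraction of the elements;*
3. *a factor of $1-(1-1/k)^k+\epsilon$ for welfare maximization with $k$ monotone valuations.*

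The theorem applies equally to the instances with matroid constraints in [6, 12, 15].

**Related work.** The proof in [1] imports two substantial results. One is Vondrák's smoothing lemma [15], which generalizes a construction of Feige, Mirrokni and Vondrák [5]. The other is the existence of efficient codes over a constant alphabet that are list decodable at nearly the largest possible radius [8]. To connect them, [1] rounds a query set to strings by a random procedure and then derandomizes it. The construction is given first for transitive groups and then, with a larger alphabet and a second encoding, for groups with several orbits. This method has since been applied to minimization problems [2, 3]. We know of no earlier simplification of it.

### Our Approach

The plan is that of [1]. A formula with at most one satisfying assignment describes the objective function. The value of a set depends on the assignment only if the set correlates with an encoding of it, and in that case the assignment can be recovered from the set. We simplify the execution in three places.

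**Encode in the group.** The ground set consists of rows, each a copy of the original ground set. Every row is permuted by an element of the symmetry group, as in the oracle construction of [15]. We obtain these elements by applying the subproducts of Erdős and Rényi [4] to the values of a polynomial. Orbits then play no role, and no rounding to strings is needed. Bessel's inequality turns a query set directly into a small set of points, much as in the decoding of concatenated Hadamard codes [9]. Two linear systems finish the decoding. This last step is Sudan's interpolation [13] in a linearized form known from [7, 10] (see also [11]); its proof takes a few lines.

**Smooth by averaging.** Like [15], we interpolate between the multilinear extension and its symmetrization, use their agreement to first order at symmetric points, and add a quadratic correction. In [15] this requires a specially designed cutoff function and several lemmas of estimates. We apply one crude cutoff at $L$ scales and average, which is a discrete form of the logarithmic cutoff familiar in analysis. The errors occur in disjoint regions, so the average has error $O(1/L)$.

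**Leave the constraint alone.** Only the objective depends on the hidden permutations. The feasible sets therefore need no encoding, and invariance of $\mathcal F$ suffices. Feldman and Kuhnle [6] made the corresponding observation about invariance for their "parallel refinements" in the oracle model.

## 2. PRELIMINARIES

### 2.1 Decoding by Linear Algebra

For $z\in\{0,1\}^m$, let $p_z(U)=\sum_{i=1}^m z_iU^{i-1}$. Its *graph* over a field $\mathbb F_q$ is the set $\{(\alpha,p_z(\alpha)):\alpha\in\mathbb F_q\}$.

**LEMMA 2.1.** *Fix an integer $\ell\ge1$ and put $K=2^{2\ell^2}$. Let $q$ be the least power of two with $q\ge2\ell Km$. Given $W\subseteq\mathbb F_q^2$ with $|W|\le\ell q$, one can compute in time $\mathrm{poly}(m)$ a list containing every $z$ for which the graph of $p_z$ has more than $q/\ell$ points in $W$.*

PROOF. Since $q=O(m)$, the field can be built by exhaustive search. The polynomial
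$$Q(U,V)=\sum_{0\le i\le q/(2\ell)}\ \sum_{j=0}^{2\ell^2}c_{ij}\,U^iV^{2^j}$$
has more than $\ell q$ coefficients. Gaussian elimination over $\mathbb F_q$ therefore finds a nonzero $Q$ of this form that vanishes on $W$.

The polynomial $Q_z(U)=Q(U,p_z(U))$ has degree at most $q/(2\ell)+Km\le q/\ell$. So $Q_z=0$ whenever the graph of $p_z$ has more than $q/\ell$ points in $W$.

Squaring is additive in characteristic two, so the map $z\mapsto Q_z$ is $\mathbb F_2$-linear. Its kernel has at most $K$ elements, because they give distinct roots $p_z$ of $Q$, viewed as a nonzero polynomial in $V$ over the field $\mathbb F_q(U)$. We compute the kernel by Gaussian elimination and list it. □

### 2.2 Unique Assignments and RP

A language is in $RP$ if a randomized polynomial-time algorithm always rejects non-members and accepts members with probability at least $1/2$. By repetition, inverse-polynomial acceptance probability is enough. Our formulas may use the XOR connective. We recall the following classical fact with its standard proof.

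**THEOREM 2.2 (VALIANT–VAZIRANI [14]).** *From a formula $\psi$ on $v\ge1$ variables one can sample in polynomial time a formula $\phi$ with the following properties. If $\psi$ is unsatisfiable, so is $\phi$. Otherwise $\phi$ has exactly one satisfying assignment with probability at least $3/(16v)$.*

PROOF. Choose $t\in\{2,\dots,v+1\}$ uniformly, and conjoin to $\psi$ a system of $t$ independent, uniformly random affine equations over $\mathbb F_2$. Suppose that $\psi$ has $M\ge1$ solutions. With probability at least $1/v$, the number $\mu=M2^{-t}$ lies in $[\frac14,\frac12]$. Given such a $t$, the solutions survive pairwise independently, each with probability $2^{-t}$. So exactly one survives with probability at least $\mu(1-\mu)\ge3/16$. □

## 3. HARDNESS FROM THE SYMMETRY GAP

**Symmetry gap.** Fix a set $X$ of size $k$, a submodular function $f:2^X\to\mathbb R_+$, a nonempty family $\mathcal F\subseteq2^X$, and a group $\mathcal G$ of permutations of $X$. The group acts on vectors by permuting coordinates. The *symmetrization* of a vector $x$ is $\bar x=\mathbf E_{\sigma\in\mathcal G}[\sigma(x)]$. Expectations over finite index sets are uniform, norms are Euclidean, and $e_i$ denotes a unit coordinate vector.

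**DEFINITION 3.1.** *The instance $\max\{f(T):T\in\mathcal F\}$ is* invariant *under $\mathcal G$ if $f(\sigma(T))=f(T)$ and $\sigma(T)\in\mathcal F\Leftrightarrow T\in\mathcal F$ for all $T\subseteq X$ and $\sigma\in\mathcal G$.*

The *totally symmetric* instances of [1] satisfy the same condition on $f$, and in them membership of $T$ in $\mathcal F$ depends only on $\overline{\mathbf 1_T}$. They are invariant, since $\overline{\mathbf 1_{\sigma(T)}}=\overline{\mathbf 1_T}$.

Let $F(x)=\sum_{T\subseteq X}f(T)\prod_{i\in T}x_i\prod_{i\notin T}(1-x_i)$ be the multilinear extension of $f$, and let $P(\mathcal F)=\mathrm{conv}\{\mathbf 1_T:T\in\mathcal F\}$.

**DEFINITION 3.2 (SYMMETRY GAP).** *Put $OPT=\max_{x\in P(\mathcal F)}F(x)$ and $\overline{OPT}=\max_{x\in P(\mathcal F)}F(\bar x)$. When $OPT>0$, the symmetry gap is $\gamma=\overline{OPT}/OPT$.*

For a finite set $N$ and $S\subseteq N\times X$, the *rows* of $S$ are the sets $S_a=\{i:(a,i)\in S\}$. Let $\xi(S)=\mathbf E_{a\in N}[\mathbf 1_{S_a}]$, and let $\bar\xi(S)$ be its symmetrization.

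**DEFINITION 3.3 (REFINEMENT).** *The refinement of $\mathcal F$ on $N\times X$ is $\tilde{\mathcal F}=\{S:\xi(S)\in P(\mathcal F)\}$.*

**THEOREM 3.4.** *Let $\max\{f(T):T\in\mathcal F\}$ be an instance of nonnegative (optionally monotone) submodular maximization that is invariant under $\mathcal G$ and has symmetry gap $\gamma$. For every $\epsilon>0$ there is a collection $\mathcal C$ of succinctly represented instances $\max\{\tilde f(S):S\in\tilde{\mathcal F}\}$ such that:*

1. *each $\tilde f$ is nonnegative (optionally monotone) and submodular, and each $\tilde{\mathcal F}$ is a refinement of $\mathcal F$;*
2. *unless $NP=RP$, no polynomial-time algorithm, even a randomized one, achieves a $(\gamma+\epsilon)$-approximation on $\mathcal C$.*

**Applications.** The cut function of a single edge, with no constraint, has gap $\frac12$. The instance $\max\{\min(|T|,1):|T|\le1\}$ has gap $1-(1-1/k)^k$, and its refinements are the constraints $|S|\le|N|$. In both cases $\mathcal G$ consists of all permutations. Together with the remark at the end of Section 3.3, these give parts 1 and 2 of the corollary. Part 3 is proved in Section 4.

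**Conventions.** The instance, the group and $\epsilon$ are constants. We may assume that $f$ has rational values. Indeed, the invariant nonnegative (optionally monotone) submodular functions form a rational polyhedral cone. Rational points are dense in this cone, and $\gamma$ is continuous in $f$. So we may pass to a nearby rational function and halve $\epsilon$.

### 3.1 Smoothing

Call a $C^2$ function *good at $x$* if all its second partial derivatives at $x$ are nonpositive and, in the monotone case, all its first partial derivatives at $x$ are nonnegative.

**LEMMA 3.5.** *For every $\eta>0$ there are a rational $\delta\in(0,1)$ and a $C^2$ function $\hat F:[0,1]^X\to\mathbb R_+$, computable exactly in polynomial time at rational points, such that:*

1. *$\hat F$ is good everywhere;*
2. *$|\hat F-F|\le\eta$ everywhere;*
3. *$\hat F(x)=\hat F(\bar x)$ whenever $\|x-\bar x\|\le\delta$.*

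PROOF. The function $F$ is good on the cube: $\partial_iF$ is an average of marginal values of $f$, $\partial_i\partial_jF$ is an average of second differences of $f$ for $i\ne j$, and $\partial_i^2F=0$. We have $\bar x=Ax$ for a symmetric matrix $A=A^2$ with nonnegative entries. By the chain rule, $G(x)=F(\bar x)$ is good as well.

Put $H=G-F$ and $D(x)=\|x-\bar x\|^2$. Differentiating the identity $F\circ\sigma=F$ at $\bar x$ shows that $\nabla F(\bar x)$ is fixed by $\mathcal G$. Hence
$$H(\bar x)=0,\qquad\nabla H(\bar x)=A\nabla F(\bar x)-\nabla F(\bar x)=0.$$
The polynomial $D$ also vanishes at $\bar x$ together with its gradient. By Taylor's theorem, for $t=0,1,2$ and uniformly on the cube,
$$\text{the derivatives of order }t\text{ of }H\text{ and }D\text{ at }x\text{ are }O(\|x-\bar x\|^{2-t}).\tag{1}$$

Let $b(y)=\big(1-(y-1)_+^3\big)_+^3$, where $y_+=\max(y,0)$. This is a $C^2$ function with values in $[0,1]$, equal to $1$ for $y\le1$ and to $0$ for $y\ge2$. For $j\ge1$ define
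$$F_j=F+b(4^jD)\,H.$$
At each point, $F_j$ is a convex combination of $F$ and $G$, so $F_j\ge0$. Outside the *shell* $\{x:1<4^jD(x)<2\}$, its first and second derivatives are those of $F$ or of $G$, so it is good there.

On the shell we have $\|x-\bar x\|=O(2^{-j})$. By (1), the derivatives of order $t\le2$ of $b(4^jD)$ are then $O(2^{jt})$, and those of $H$ are $O(2^{-j(2-t)})$. By the product rule, the first and second partial derivatives of $F_j-F$ on the shell are bounded in absolute value by an integer $C$ that does not depend on $j$. Moreover, $F_j=F$ unless $D<2\cdot4^{-j}$. By (1), we may thus enlarge $C$ so that $|F_j-F|\le C4^{-j}$ everywhere.

Let $R(x)=s(3k-s)$, where $s=\sum_ix_i$. On the cube, $0\le R\le2k^2$, the first partial derivatives of $R$ are at least $1$, and its second partial derivatives all equal $-2$. Define
$$\hat F=\frac1L\big(F_1+\dots+F_L+CR\big).$$
The shells are disjoint. So at any point at most one $F_j$ fails to be good, and it violates each inequality by at most $C$. The term $CR$ makes up for this, which proves property 1.

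Next, $|\hat F-F|\le C(1+2k^2)/L$, which gives property 2 for a large constant $L$.

Finally, let $\delta=2^{-L}$. If $\|x-\bar x\|\le\delta$, then $\hat F=G+CR/L$ at both $x$ and $\bar x$, and symmetrization changes neither $G$ nor $R$. This proves property 3. Evaluating $\hat F$ takes a constant number of rational operations and comparisons. □

### 3.2 Hiding an Assignment

Suppose that each string $z\in\{0,1\}^m$ assigns a permutation $\pi_a^z\in\mathcal G$ to each $a\in N$. Reading the rows of $S$ through these permutations gives a vector $\xi^z(S)$ with coordinates
$$\xi_i^z(S)=\Pr_{a\in N}\big[\pi_a^z(i)\in S_a\big].$$
Permuting a row by an element of $\mathcal G$ does not change its symmetrization. So the symmetrization of $\xi^z(S)$ is $\bar\xi(S)$, for every $z$.

**LEMMA 3.6.** *Fix a rational $\delta\in(0,1)$. For every $m$ there are a set $N$ with $m\le|N|\le\mathrm{poly}(m)$ and permutations $\pi_a^z\in\mathcal G$, computable from $a$ and $z$ in time $\mathrm{poly}(m)$, with the following property. Given $S\subseteq N\times X$, one can compute in time $\mathrm{poly}(m)$ a list containing every $z$ with $\|\xi^z(S)-\bar\xi(S)\|>\delta$.*

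PROOF. Let $\ell=\lceil4k^2/\delta^2\rceil$ and take $q=2^r$ from Lemma 2.1. Write each $\beta\in\mathbb F_q$ as a string of $r$ bits. For $g=(g_0,\dots,g_r)\in\mathcal G^{r+1}$, put $g^\beta=g_0g_1^{\beta_1}\cdots g_r^{\beta_r}$. Define
$$N=\mathbb F_q\times\mathcal G^{r+1},\qquad\pi^z_{(\alpha,g)}=g^{\,p_z(\alpha)}.$$
The bounds on $|N|$ hold because $q\ge m$ and $r=\log_2m+O(1)$.

For uniform $g$ and $\beta\ne\beta'$, the elements $g^\beta$ and $g^{\beta'}$ are uniform and independent. Indeed, $(g^\beta)^{-1}g^{\beta'}$ is a word in $g_1,\dots,g_r$ and their inverses in which some $g_t$ occurs exactly once, so it is uniform. Given $g_1,\dots,g_r$, the factor $g_0$ still makes $g^\beta$ uniform.

For $(\alpha,\beta)\in\mathbb F_q^2$, define $u(\alpha,\beta)\in\mathbb R^X$ by
$$u_i(\alpha,\beta)=\mathbf E_g\big[\mathbf 1_{S_{(\alpha,g)}}\cdot v_{i,\beta}(g)\big],\qquad\text{where}\quad v_{i,\beta}(g)=e_{g^\beta(i)}-\overline{e_i}.$$
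Since $\xi(S)\cdot\overline{e_i}=\bar\xi_i(S)$, we have
$$\xi^z(S)-\bar\xi(S)=\mathbf E_\alpha\big[u(\alpha,p_z(\alpha))\big].\tag{2}$$

For fixed $i$, the random vectors $v_{i,\beta}$ are pairwise independent, and each is a random unit vector minus its mean. Under the inner product $\mathbf E_g[v(g)\cdot v'(g)]$ they are therefore orthogonal and have norm at most $1$. Bessel's inequality gives $\sum_\beta u_i(\alpha,\beta)^2\le\mathbf E_g|S_{(\alpha,g)}|\le k$. Summing over $i$, we obtain
$$\sum_\beta\|u(\alpha,\beta)\|^2\le k^2\quad\text{for every }\alpha.\tag{3}$$

Compute $W=\{(\alpha,\beta):\|u(\alpha,\beta)\|>\delta/2\}$. By (3), $|W|\le\ell q$, and every $u(\alpha,\beta)$ has norm at most $k$. If the graph of $p_z$ has at most $q/\ell$ points in $W$, then (2) gives
$$\|\xi^z(S)-\bar\xi(S)\|\le\delta/2+k/\ell\le\delta.$$
So Lemma 2.1, applied to $W$, returns the required list. □

### 3.3 The Reduction

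PROOF OF THEOREM 3.4. Since $\overline{OPT}=\gamma\,OPT$ and $OPT>0$, we can fix $\eta>0$ and a rational $\theta$ with
$$\overline{OPT}+\eta\le\theta\le(\gamma+\epsilon/2)(OPT-2\eta).\tag{4}$$
Take $\hat F$ and $\delta$ from Lemma 3.5.

Write a maximizer of $F$ over $P(\mathcal F)$ as a convex combination of vectors $\mathbf 1_T$ with $T\in\mathcal F$, and round the coefficients to multiples of $1/|N|$ that sum to $1$. By continuity of $F$, there is a constant $m_0$ such that whenever $|N|\ge m_0$, there are sets $T_a\in\mathcal F$ with
$$F\big(\mathbf E_{a\in N}[\mathbf 1_{T_a}]\big)\ge OPT-\eta.\tag{5}$$

**The instances.** An instance in $\mathcal C$ is represented by a formula $\phi$ with at most one satisfying assignment. Let $m$ be the larger of $m_0$ and the length of $\phi$. Pad assignments with zeros to length $m$, and apply Lemma 3.6.

The constraint is the refinement $\tilde{\mathcal F}$ on $N\times X$. It depends only on $m$, and it can be tested in polynomial time because $P(\mathcal F)$ is a fixed rational polytope. The objective is
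$$f_\phi(S)=\hat F(\zeta(S)),\qquad\zeta(S)=\begin{cases}\xi^{z^*}(S)&\text{if }z^*\text{ satisfies }\phi,\\ \bar\xi(S)&\text{if }\phi\text{ is unsatisfiable.}\end{cases}$$

**Submodularity.** Clearly $f_\phi\ge0$. In both cases $\zeta(S)=\sum_{e\in S}w_e$ for nonnegative vectors $w_e$. The marginal value of $e\notin S$ is
$$\int_0^1w_e\cdot\nabla\hat F\big(\zeta(S)+tw_e\big)\,dt.$$
Since $\hat F$ is good, this quantity cannot increase as $S$ grows, and it is nonnegative in the monotone case.

**Evaluation.** Given $\phi$ and $S$, compute the list of Lemma 3.6. If it contains a satisfying assignment $z$, return $\hat F(\xi^z(S))$. Otherwise return $\hat F(\bar\xi(S))$. This takes polynomial time.

The answer is $f_\phi(S)$ by definition, except when $z^*$ exists and is missing from the list. In that case $\xi^{z^*}(S)$ is within $\delta$ of its symmetrization $\bar\xi(S)$, so the answer is correct by property 3 of Lemma 3.5. Thus $\phi$ is a succinct representation.

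**The gap.** If $\phi$ is unsatisfiable, then every feasible $S$ satisfies
$$f_\phi(S)\le F(\bar\xi(S))+\eta\le\overline{OPT}+\eta\le\theta,$$
because $\xi(S)\in P(\mathcal F)$.

If $z^*$ satisfies $\phi$, let $S$ have rows $S_a=\pi_a^{z^*}(T_a)$. By invariance every row lies in $\mathcal F$, so $\xi(S)\in P(\mathcal F)$ and $S$ is feasible. Also $\xi^{z^*}(S)=\mathbf E_a[\mathbf 1_{T_a}]$. By (5), the optimum $M$ of the instance is at least $OPT-2\eta>0$. By (4), $\theta\le(\gamma+\epsilon/2)M$.

**Deciding SAT.** Suppose that a polynomial-time algorithm achieves a $(\gamma+\epsilon)$-approximation on $\mathcal C$ in expectation. On a uniquely satisfiable $\phi$, let $\rho$ be the probability that its solution has value above $\theta$. Then $(\gamma+\epsilon)M\le\theta+\rho M$, so $\rho\ge\epsilon/2$. (If the guarantee holds with constant probability instead, $\rho$ is at least that constant.)

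Given any formula $\psi$, sample $\phi$ by Theorem 2.2 and run the algorithm on $\phi$, stopping it at its time bound. Accept if it returns a feasible set for which the evaluation procedure gives a value above $\theta$. An unsatisfiable $\psi$ is never accepted. A satisfiable $\psi$ is accepted with inverse-polynomial probability, whatever happens when $\phi$ has several solutions. Hence SAT is in $RP$, and $NP=RP$. □

**Remark.** In the non-monotone case, the first derivatives of $R$ are not used, so we may take $R=s(k-s)$. If $f(T)=f(X\setminus T)$ for all $T$, then $F$, $G$, $D$ and $R$ are all unchanged by $x\mapsto\mathbf 1-x$. So is $\hat F$, and $f_\phi$ then gives every set the same value as its complement.

## 4. WELFARE MAXIMIZATION WITH $k$ AGENTS

Here the items are to be divided among $k$ agents so as to maximize the sum of their values. Let $f(T)=\min(|T|,1)$ on $k$ elements, let $\mathcal G$ consist of all permutations, and let $\eta>0$ be small. The items are the elements of $N\times X$. Every agent has the monotone submodular valuation $f_\phi$ of Section 3.3.

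If $z^*$ satisfies $\phi$, give agent $i$ the set $Y_i=\{(a,\pi_a^{z^*}(i)):a\in N\}$. These sets partition the items, and $\xi^{z^*}(Y_i)=e_i$. The welfare is therefore at least $k(1-\eta)$.

If $\phi$ is unsatisfiable, an agent who receives a fraction $y$ of the items has value at most $1-(1-y)^k+\eta$. This bound is concave and increasing in $y$, so the welfare is at most $k\big(1-(1-1/k)^k+\eta\big)$.

For $\eta$ small enough, the last step of Section 3.3 now shows that a polynomial-time $(1-(1-1/k)^k+\epsilon)$-approximation implies $NP=RP$.

## 5. REFERENCES

[1] Shahar Dobzinski and Jan Vondrák. From query complexity to computational complexity. In *ACM STOC*, 2012.

[2] Adam N. Elmachtoub, Bento Natura, and Meike Neuwohner. Settling the approximability of submodular facility location. arXiv:2610.18828, 2026.

[3] Alina Ene, Jan Vondrák, and Yi Wu. Local distribution and the symmetry gap: Approximability of multiway partitioning problems. In *ACM-SIAM SODA*, 2013. arXiv:1503.03905.

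[4] Paul Erdős and Alfréd Rényi. Probabilistic methods in group theory. *Journal d'Analyse Mathématique*, 14:127–138, 1965.

[5] Uriel Feige, Vahab S. Mirrokni, and Jan Vondrák. Maximizing non-monotone submodular functions. In *IEEE FOCS*, pages 461–471, 2007.

[6] Moran Feldman and Alan Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

[7] Venkatesan Guruswami. Linear-algebraic list decoding of folded Reed-Solomon codes. arXiv:1106.0436, 2011.

[8] Venkatesan Guruswami and Atri Rudra. Soft decoding, dual BCH codes, and better list-decodable eps-biased codes. *ECCC* 15(036), 2008.

[9] Venkatesan Guruswami and Madhu Sudan. List decoding algorithms for certain concatenated codes. In *ACM STOC*, 2000.

[10] Venkatesan Guruswami and Chaoping Xing. List decoding Reed-Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. In *ACM STOC*, 2013.

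[11] Mrinal Kumar and Noga Ron-Zewi. Advances in list decoding of polynomial codes. arXiv:2603.03841, 2026.

[12] Shayan Oveis Gharan and Jan Vondrák. Submodular maximization by simulated annealing. In *ACM-SIAM SODA*, pages 1098–1116, 2011.

[13] Madhu Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 13(1):180–193, 1997.

[14] Leslie G. Valiant and Vijay V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47(1):85–93, 1986.

[15] Jan Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1), 2013. arXiv:1110.4860.
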